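\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{float}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{eg}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Robustness of the Nonconvex Frank-Wolfe Method\\ by a Single Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We simplify the proof of Hu's $\mathcal O(1/\sqrt K+\delta)$ guarantee for the Frank-Wolfe method on smooth nonconvex functions with a $\delta$-oracle. The algorithm, hypotheses and constants are unchanged. The step size and the search point jointly minimize one upper model of the objective. Comparing them with a fixed step in the exact Frank-Wolfe direction gives an inequality that is linear in the true gap and telescopes. This bounds the average gap, and hence the smallest one, and it covers relative oracle errors as well. A comparison of the same kind proves Hu's reduction from linear minimization to approximate projection, with a smaller error term.
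\end{abstract}

\section{Introduction}\label{sec:intro}

The Frank-Wolfe method stays feasible by moving toward a minimizer of a linear function over the constraint set, so it never has to project. With exact gradients, its rate after $K$ steps is $\mathcal O(1/K)$ for smooth convex objectives \cite{Jaggi} and $\mathcal O(1/\sqrt K)$ for smooth nonconvex objectives \cite{JLMZ,LJ}.

Throughout, $S\subset\RR^d$ is nonempty, compact and convex, $\|\cdot\|$ is the Euclidean norm, and $D$ is the diameter of $S$. For a differentiable objective $f$, the problem is
\[
f^*=\min_{x\in S}f(x),
\]
and stationarity is measured by the Frank-Wolfe gap
\[
G(x)=\max_{s\in S}\ip{\nabla f(x)}{x-s}.
\]
The gradient is available only through a \emph{$\delta$-oracle}, which returns at each $x\in S$ a vector $g_\delta(x)$ with
\begin{equation}\label{eq:oracle}
\big|\ip{g_\delta(x)-\nabla f(x)}{s-x}\big|\le\delta\qquad\text{for all }s\in S.
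\end{equation}

Oracles of this type go back to d'Aspremont \cite{dA}. Freund and Grigas \cite{FG} showed that their errors do not accumulate in the convex Frank-Wolfe method. Hu \cite[Theorem~6]{Hu} obtained the nonconvex counterpart,
\begin{equation}\label{eq:hu}
\min_{0\le k\le K}G(x^k)\le\sqrt{\frac{2C\,(f(x^0)-f^*)}{K+1}}+2\delta,
\end{equation}
where $C$ is the constant in the step size rule. Nonconvex Frank-Wolfe variants with inexact gradients have since been studied for bilevel problems \cite{PRSV}, but Hu's is the only proof of \eqref{eq:hu} that we know. Like the exact-gradient proof of Lacoste-Julien \cite{LJ}, it computes the decrease guaranteed by each step. That decrease is a truncated quadratic in an approximate gap, which must afterwards be converted to the true gap.

We avoid computing the decrease. The device that allows this is known for exact gradients: Jiang, Lin, Ma and Zhang \cite[Theorem~2.7]{JLMZ} compare a model-minimizing step size with a fixed one. Pokutta \cite[Section~4.3]{Pok} bounds the average gap for a constant step size, and Mairal \cite[Section~4]{Mairal} treats the method through upper models. What we add is the observation that Hu's update minimizes an upper model over the step size and the search point together. Both can then be replaced in one inequality, and the approximate gap need not be estimated.

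Hu's second result \cite[Theorem~12]{Hu} concerns the linear minimization oracle (LMO). Extending a theorem of Woodstock \cite{Wood} on exact projections, it shows that one approximate projection yields an approximate LMO. Its proof passes through an approximate variational inequality, which can also be bypassed.

The contributions of this note are the following.
\begin{enumerate}[(i)]
\item \textbf{The nonconvex guarantee.} We prove \eqref{eq:hu}, with the average gap in place of the minimum, by summing one chain of three inequalities. The same chain handles relative errors.
\item \textbf{The projection bound.} We read the reduction directly off the definition of an approximate projection, and remove the term $D^2/2$ from the numerator of Hu's bound.
\end{enumerate}

\section{Nonconvex Frank-Wolfe with an Additive Oracle Error}\label{sec:main}

Let $\nabla f$ be $L$-Lipschitz on $S$, put $M=\max_{x\in S}\|\nabla f(x)\|$, and fix a positive constant
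\[
C\ge\max\{LD^2,\,MD\}.
\]
Integrating $\ip{\nabla f(x+\tau(s-x))-\nabla f(x)}{s-x}\le C\tau$ over $\tau\in[0,t]$ gives the standard descent inequality
\begin{equation}\label{eq:descent}
f(x+t(s-x))-f(x)\le t\ip{\nabla f(x)}{s-x}+\tfrac C2t^2
\qquad(x,s\in S,\ 0\le t\le1).
\end{equation}
Algorithm~\ref{alg:fw} is the method of \cite[Algorithm~2]{Hu}. We write $u_+=\max\{u,0\}$.

\begin{algorithm}[H]
\caption{Frank-Wolfe with an error-corrected step size}\label{alg:fw}
\begin{algorithmic}[1]
\State \textbf{Input:} $x^0\in S$, the constant $C$, and $\delta\ge0$.
\For{$k=0,1,2,\ldots$}
\State Obtain $g_k=g_\delta(x^k)$ and choose any $s^k\in\arg\min_{s\in S}\ip{g_k}{s}$.
\State Put $\alpha_k=\big(\ip{g_k}{x^k-s^k}-\delta\big)_+/C$ and $x^{k+1}=x^k+\alpha_k(s^k-x^k)$.
\EndFor
\end{algorithmic}
\end{algorithm}

The iterates stay in $S$. Indeed, if $x^k\in S$, then \eqref{eq:oracle} gives
\begin{equation}\label{eq:feas}
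\ip{g_k}{x^k-s^k}-\delta\le\ip{\nabla f(x^k)}{x^k-s^k}\le MD\le C,
\end{equation}
so $\alpha_k\in[0,1]$. (The proof in \cite{Hu} also needs this fact and leaves it implicit.)

\begin{theorem}[Average gap under a $\delta$-oracle]\label{thm:main}
Under the assumptions above and \eqref{eq:oracle}, Algorithm~\ref{alg:fw} satisfies, for every $K\ge0$,
\[
\frac1{K+1}\sum_{k=0}^KG(x^k)\le\sqrt{\frac{2C\,(f(x^0)-f^*)}{K+1}}+2\delta.
\]
Hence \eqref{eq:hu} holds, and for $\varepsilon>2\delta$ one of $x^0,\dots,x^K$ has gap at most $\varepsilon$ as soon as $K+1\ge2C(f(x^0)-f^*)/(\varepsilon-2\delta)^2$.
\end{theorem}

\begin{proof}
The pair $(\alpha_k,s^k)$ minimizes
\[
q_k(t,s)=t\big(\ip{g_k}{s-x^k}+\delta\big)+\tfrac C2t^2
\qquad\text{over }t\ge0,\ s\in S,
\]
because $s^k$ is optimal for every $t\ge0$ and $\alpha_k$ minimizes the parabola $q_k(\cdot,s^k)$ on $[0,\infty)$. Let $v^k\in S$ attain the maximum defining $G(x^k)$. For every $t\ge0$,
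\begin{equation}\label{eq:chain}
f(x^{k+1})-f(x^k)\ \le\ q_k(\alpha_k,s^k)\ \le\ q_k(t,v^k)\ \le\ -t\big(G(x^k)-2\delta\big)+\tfrac C2t^2.
\end{equation}
The first inequality follows from \eqref{eq:descent} and \eqref{eq:oracle}, and the last from \eqref{eq:oracle}. Summing over $k$ and using $f(x^{K+1})\ge f^*$, we get, for $t>0$,
\begin{equation}\label{eq:sum}
\frac1{K+1}\sum_{k=0}^K\big(G(x^k)-2\delta\big)\le\frac{f(x^0)-f^*}{t(K+1)}+\frac{Ct}2.
\end{equation}
The infimum of the right side over $t>0$ is $\sqrt{2C(f(x^0)-f^*)/(K+1)}$.
\end{proof}

\paragraph{Discussion.}
The comparison step $t$ may exceed $1$, since only the model $q_k$ is evaluated there.

The proof in \cite{Hu} has four stages. It introduces an approximate gap function $\tilde G$ and notes that $|G-\tilde G|\le\delta$. It evaluates the guaranteed decrease as $(\tilde G(x^k)-\delta)_+^2/(2C)$, according to the sign of $\tilde G(x^k)-\delta$. It sums these squares and extracts the smallest. Finally it converts the result from $\tilde G$ back to $G$. Here the first and last stages disappear, the evaluation is replaced by the middle inequality of \eqref{eq:chain}, and the quantity summed is the true gap itself.

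The original proof is already short, so the saving is a few steps. Both proofs use the descent inequality, a telescoping sum, and two losses of $\delta$ per iteration. The next example shows that neither loss can be avoided.

\begin{eg}[The residual $2\delta$ is attained]
Let $\delta>0$, $S=[0,1]$, $f(x)=2\delta x$, $g_\delta\equiv\delta$ and $x^0=1$. Condition \eqref{eq:oracle} holds because $|s-x|\le1$. We have $s^0=0$ and $\alpha_0=0$, so the method never moves, and $G(x^k)=2\delta$ for all $k$.
\end{eg}

\section{The Same Guarantee under Varying and Relative Errors}\label{sec:relative}

Each instance of \eqref{eq:chain} involves a single oracle call, so the error level may change from one iteration to the next.

\begin{theorem}[Varying error levels]\label{thm:varying}
Let $f$, $S$ and $C$ be as in Section~\ref{sec:main}. Suppose that at iteration $k$ both \eqref{eq:oracle} and the step size rule of Algorithm~\ref{alg:fw} hold with $\delta_k\ge0$ in place of $\delta$. Then
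\[
\frac1{K+1}\sum_{k=0}^K\big(G(x^k)-2\delta_k\big)\le\sqrt{\frac{2C\,(f(x^0)-f^*)}{K+1}}.
\]
\end{theorem}

\begin{proof}
Replace $\delta$ by $\delta_k$ in \eqref{eq:feas}, in $q_k$, in \eqref{eq:chain} and in \eqref{eq:sum}.
\end{proof}

Take $\delta_k=\delta\|\nabla f(x^k)\|$. The right side is nonnegative, so it also bounds
\[
\min_{0\le k\le K}\big(G(x^k)-2\delta\|\nabla f(x^k)\|\big)_+.
\]
This is the relative-oracle guarantee of \cite[Theorem~8]{Hu}.

\begin{rem}[Other step sizes]
The condition $C\ge MD$ was used only in \eqref{eq:feas}. If only $C\ge LD^2$ is assumed and the step size is clipped at $1$, then $(\alpha_k,s^k)$ minimizes $q_k$ on $[0,1]\times S$, and \eqref{eq:sum} holds for all $t\in(0,1]$. For $\delta=0$, optimizing $t$ recovers both regimes of \cite[Eq.~(15)]{LJ}.

If instead the method uses a constant step size $t\in(0,1]$, then \eqref{eq:chain} and \eqref{eq:sum} hold for that $t$, because $q_k(t,s^k)\le q_k(t,v^k)$. This rule requires no knowledge of the error levels.
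\end{rem}

\section{Approximate Projection vs.\ Linear Minimization}\label{sec:proj}

For $\kappa\ge0$, a point $p\in S$ is a \emph{$\kappa$-approximate projection} of $y\in\RR^d$ if
\begin{equation}\label{eq:proj}
\tfrac12\|p-y\|^2\le\tfrac12\|s-y\|^2+\kappa\qquad\text{for all }s\in S.
\end{equation}
Put $\mu=\max_{s\in S}\|s\|$. As in Section~\ref{sec:main}, it suffices to compare the computed point with an exact linear minimizer.

\begin{theorem}[An approximate LMO from one approximate projection]\label{thm:proj}
Let $x\in\RR^d$, $\lambda>0$ and $v\in\arg\min_{s\in S}\ip{s}{x}$. Every $\kappa$-approximate projection $p$ of $-\lambda x$ satisfies
\[
0\le\ip{p-v}{x}\le\frac{\kappa+\min\{\mu D,\ \mu^2/2\}}{\lambda}.
\]
Thus $p$ minimizes $\ip{\cdot}{x}$ over $S$ to within $\varepsilon>0$ whenever $\lambda\ge(\kappa+\min\{\mu D,\mu^2/2\})/\varepsilon$.
\end{theorem}

\paragraph{Discussion.}
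The proof is in Appendix~A. The numerator in \cite[Theorem~12]{Hu} is $\kappa+D^2/2+\mu D$, so Theorem~\ref{thm:proj} implies that result. The exact case $\kappa=0$ is due to Woodstock \cite[Theorem~2]{Wood}. The fact behind our proof, that projecting $-\lambda x$ amounts to minimizing $\lambda\ip{s}{x}+\frac12\|s\|^2$, also appears in his treatment of polyhedra \cite[Proposition~3]{Wood}.

\section{Conclusion}

Hu's error-corrected Frank-Wolfe update minimizes an upper model. Testing that model in the exact Frank-Wolfe direction proves the nonconvex guarantee, for additive and relative errors alike, without estimating an approximate gap. Testing the projection objective at an exact linear minimizer proves the projection bound in the same way.

\appendix
\section*{Appendix A. Proof of Theorem~\ref{thm:proj}}

The lower bound holds by the choice of $v$. Expanding \eqref{eq:proj} with $y=-\lambda x$ and $s=v$ gives
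\[
\lambda\ip{p-v}{x}\le\kappa+\tfrac12\big(\|v\|^2-\|p\|^2\big).
\]
The last term is at most $\mu^2/2$, and it also equals $\frac12\ip{v+p}{v-p}\le\mu D$. \qed

\end{document}
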